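\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\sweep}{\textsf{SWEEP}}

\title{Minimizing Carbon Footprint for Timely E-Truck Transportation:
A Short Proof of the Bi-criteria Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In carbon footprint optimization (CFO), one chooses the route, speeds and charging stops of an electric truck so that it meets a deadline with the least emissions. Su, Lin, Chen and Zeng gave a polynomial-time scheme that meets the deadline and emits at most $1+\epsilon_F$ times the optimum, using a battery $1+\epsilon_\beta$ times as large. We give a simpler, self-contained proof of this theorem, based on one recurrence and one induction. Our running time bound is no larger than theirs. We work under conventions that their analysis uses implicitly: waiting is not capped, the added capacity does not slow charging, the optimum is over simple paths while the output may revisit nodes, and a nonzero optimum is at least one unit. Unless P=NP, the theorem fails if waiting is capped, if the larger battery keeps the same concave charging function, or if the output must be a simple path.
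\end{abstract}

\section{Introduction}

An electric truck (e-truck) causes emissions through the electricity it buys, and the carbon content of that electricity depends on the place and the hour. A detour, a slower drive or a wait at a station may therefore lower the footprint of a trip. Each of these also uses up time before the delivery deadline. The carbon footprint optimization (CFO) problem, introduced in~\cite{follow}, asks for the best combination of such decisions.

In this paper, we revisit the main theorem of Su, Lin, Chen and Zeng~\cite[Theorems~2 and~3]{source}, a $(1+\epsilon_F,1+\epsilon_\beta)$ bi-criteria approximation scheme for CFO. Their scheme has three layers. One dynamic program tabulates the fastest trips between stations for all pairs of rounded battery levels. A second combines these trips with charging decisions. A bisection then uses the two as an approximate test. The analysis builds a rounded copy of an optimal solution, verifies its constraints one by one, and relies on the two programs to examine it. We know of no other proof of this guarantee. The related studies~\cite{follow,journal} take a different route, through a stage-expanded graph.

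We treat a drive and a charging stop as two cases of a single kind of step, and we store actual partial trips in a single table. Feasibility of the output is then automatic. Its quality follows from one observation: \emph{a truck that is no later than another, and has a lead in charge, can follow the other's next step and keep both advantages without emitting more.} The station-to-station table, the rounded energy model with its special overflow rule, the rounded solution and the bisection are no longer needed.

The tools are known. From~\cite{source} we keep the idea of rounding charge down and carbon up while leaving time exact, and the piece-by-piece search for the moment to start charging. Rounding and scaling for constrained paths goes back to~\cite{warburton,hassin}, and was combined with Bellman--Ford rounds for vehicles with batteries in~\cite{schwan}. Keeping one actual path per grid cell in such rounds follows Tsaggouris and Zaroliagis~\cite{tz}. Stops are represented as arcs in~\cite{follow}, and the role of unrestricted waiting is familiar from time-dependent routing~\cite{orda}. Our proof of the approximation theorem uses no result from these papers. Our \textbf{contributions} are as follows.

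$\rhd$ In Sec.~\ref{sec:model}, we state the model and four conventions left implicit in~\cite{source}: uncapped waiting, no slowdown from the added capacity, simple paths as the benchmark with walks as the output, and a unit for the footprint. We also recover the hardness theorem of~\cite{source} by a textbook reduction.

$\rhd$ In Sec.~\ref{sec:alg}, we prove the bi-criteria theorem under these conventions. The dependence of the running time on the accuracy drops from $(1+1/\epsilon)^5$ to $(1+1/\epsilon)^4$. We also show that the first three conventions cannot simply be dropped unless P=NP.

\section{Models and Problem Settings}\label{sec:model}

In this section, we restate the model of~\cite{source} in terms of two kinds of steps, drives and stops.

\textbf{Transportation Graph and Energy Consumption.}
The network is a directed graph $G=(V,E)$ with charging stations $V_c\subseteq V$. Put $n=|V|+|V_c|$ and $m=\max\{1,|V_c|\}$. The battery has capacity $B$. A \emph{drive} along $e\in E$ takes a chosen time $t\in[t_e^{lb},t_e^{ub}]$, emits nothing, and changes the state of charge (SoC) from $\beta$ to
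\[
  \beta'=\min\{B,\ \beta-c_e(t)\}.
\]
The consumption $c_e$ is continuous and non-increasing, and it may be negative.

\textbf{Charging and Carbon Footprint.}
Station $v$ has an increasing concave charging function $\Phi_v$, and we write $h_v=\Phi_v^{-1}$. A truck that reaches $v$ at time $\tau$ with SoC $\beta$ may make a \emph{stop}. It chooses a starting moment $\sigma$ with $\sigma-\tau\in[t_w^{lb},t_w^{ub}]$ and a final SoC $\beta'\in[\beta,B]$.\footnote{Charging begins from the SoC on arrival, as in the description of the model and in Algorithm~1 of~\cite{source}.} Charging lasts $h_v(\beta')-h_v(\beta)$, which must not exceed $t_c^{ub}\le\infty$, and emits
\[
  \pi_v(\sigma)\,(\beta'-\beta)/\eta .
\]
Here $\eta\in(0,1]$ is the efficiency. The carbon intensity $\pi_v\ge0$ has $n_\pi$ continuous monotone pieces, each on an interval that contains its left end. As in~\cite{source}, arithmetic and evaluations of the model's functions and their inverses take unit time.

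\textbf{Carbon Footprint Optimization Problem.}
A visit to a station includes at most one stop. To express this, give each station $v$ a copy $v^+$ with the same outgoing edges, and let a stop be a step along a new arc $(v,v^+)$. The resulting graph $H$ has $n$ nodes, at most $2|E|$ drive arcs and at most $m$ stop arcs.

A \emph{plan} is a sequence of steps along a walk in $H$ that leaves the origin $s$ at time $0$ with a full battery, keeps the SoC non-negative, and ends by the deadline $T$. Its \emph{footprint} $F$ is the sum of its emissions. A plan is \emph{complete} if it ends at the destination $d$. CFO asks for a complete plan of least footprint along a simple path of $G$. As in~\cite{source}, we take the minimum $\OPT$ to be attained when the problem is feasible. Let $\UB\ge2$ be an upper bound on it, such as $2+mB\sup_{v,\tau}\pi_v(\tau)/\eta$.

\textbf{Enlarged Battery and Conventions.}
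The algorithm may use a battery of capacity $\hat B=B+R$, where $R=\epsilon_\beta B$. We write $\hat h_v$ for its increasing inverse charging function, and call a plan for this battery an \emph{enlarged plan}. Thus an enlarged plan starts with SoC $(1+\epsilon_\beta)B$, keeps the SoC in $[0,(1+\epsilon_\beta)B]$, and meets the deadline. We use the following conventions.

\begin{itemize}
\item[C1.] \emph{The waiting cap does not bind: $t_w^{ub}\ge T$.} Appendix~B of~\cite{source} uses this when it lets an early truck wait for the optimal starting moment.

\item[C2.] \emph{The added capacity does not slow charging:} for $0\le\beta\le\beta'\le B$ and $0\le\rho\le R$,
\begin{equation}\label{eq:c2}
 \hat h_v(\beta'+\rho)-\hat h_v(\beta+\rho)\le h_v(\beta')-h_v(\beta).
\end{equation}
This holds whenever $\hat h_v$ is convex and the two batteries charge at the same rate at the same distance from full. The same appendix uses it when it infers a shorter charging time from a smaller charged amount, although the SoC is up to $R$ higher.

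\item[C3.] \emph{The output may revisit nodes, while $\OPT$ refers to simple paths.} The dynamic programs of~\cite{source} allow revisits, and their analysis counts at most $n$ steps and $|V_c|$ stops in the optimum. These two counts are also all that we use.

\item[C4.] \emph{The unit of carbon is such that $\OPT=0$ or $\OPT\ge1$.} The factor $\log\UB$ in the time bound of~\cite{source} presupposes a unit, since rescaling the intensities changes $\UB$ arbitrarily.
\end{itemize}

The next theorem is the reason for enlarging the battery.

\begin{theorem}[\cite{source}]\label{thm:hard}
Deciding whether a CFO instance is feasible is NP-hard.
\end{theorem}

A direct proof is in Appendix~A.

\section{A Bi-criteria Approximation Algorithm}\label{sec:alg}

In this section, we assume C1--C4 and fix $\epsilon_F,\epsilon_\beta>0$. We describe a procedure $\sweep(\Omega)$ for a given carbon scale $\Omega\ge0$, and then run it on a fixed list of scales.

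\textbf{Targets and the Recurrence.}
Put $\delta=R/n$ and $\gamma=\epsilon_F\Omega/(2m)$, and define the grids
\begin{align*}
 \mathcal B&=\{\hat B-i\delta: i=0,1,2,\dots\}\cap[0,\hat B],\\
 \mathcal F&=\{j\gamma: j=0,1,\dots,\lceil 2m/\epsilon_F\rceil+m\}.
\end{align*}
A \emph{target} is a triple $(v,b,f)$, where $v$ is a node of $H$, $b\in\mathcal B$ and $f\in\mathcal F$. An enlarged plan \emph{meets} this target if it ends at $v$ with SoC at least $b$ and footprint at most $f$. In each round, Algorithm~\ref{alg:sweep} keeps for every target the earliest extension that meets it. The stored plans retain their exact time, SoC and footprint.

\begin{algorithm}[t]
\caption{$\sweep(\Omega)$}\label{alg:sweep}
\begin{algorithmic}[1]
\State $S_0(s,\hat B,0)\gets$ the enlarged plan with no steps; all other entries are empty
\For{$k=1,\dots,n$}
  \For{each target $(v,b,f)$}
    \State $S_k(v,b,f)\gets$ an earliest-ending enlarged plan that meets $(v,b,f)$ and extends a plan in $S_{k-1}$ by one step, if there is one\label{line:rec}
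  \EndFor
\EndFor
\State \Return a complete plan of least footprint in $S_0,\dots,S_n$, or NULL if there is none
\end{algorithmic}
\end{algorithm}

The first lemma shows that line~\ref{line:rec} is well defined and easy to compute.

\begin{lemma}\label{lem:step}
Given an enlarged plan ending at $u$, an arc $(u,v)$ and a target $(v,b,f)$, we can find an earliest-ending extension along the arc that meets the target, or decide that no extension meets it. This takes time $O(1)$ for a drive and $O(n_\pi)$ for a stop.
\end{lemma}

\begin{proof}
Let the plan end at time $\tau$ with SoC $x$ and footprint $F$. We may assume $F\le f$, as otherwise no extension meets the target.

For a drive along $e$, we need the least $t\in[t_e^{lb},t_e^{ub}]$ with $c_e(t)\le x-b$. If there is one, it is $t_e^{lb}$ or $c_e^{-1}(x-b)$.

For a stop, we charge to $y=\max\{x,b\}$, since charging further reduces neither time nor emissions. We need the least $\sigma\ge\tau+t_w^{lb}$ with $\pi_u(\sigma)(y-x)\le\eta(f-F)$. Restrict each monotone piece to $\sigma\ge\tau+t_w^{lb}$. Its first solution, if any, is its left end or the point where equality is reached, which one inversion gives. Take the earliest over all pieces.

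If the step so found violates $t_c^{ub}$ or $T$, then so does every other step along the arc that meets the target.
\end{proof}

The second lemma is the core of the analysis.

\begin{lemma}\label{lem:sweep}
Suppose that the original battery admits a complete plan $P^*$ with at most $n$ steps, at most $m$ stops and footprint $F^*\le\Omega$. Under C1 and C2, $\sweep(\Omega)$ returns a complete enlarged plan of footprint at most $F^*+\epsilon_F\Omega/2$.
\end{lemma}

The proof, in Appendix~B, is an induction on the steps of $P^*$. After $k$ rounds, some stored plan has reached the $k$th node of $P^*$ no later than $P^*$ does. Its guaranteed lead in charge starts at $R$ and loses less than $\delta$ per step. Its excess footprint is at most $\gamma$ per stop.

\textbf{Main Algorithm and Performance Analysis.}
The main algorithm calls $\sweep(\Omega)$ for
\[
  \Omega=0,\,1,\,2,\,4,\,\dots,\,2^{\lceil\log_2\UB\rceil}
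\]
and outputs a returned plan of least footprint.

\begin{theorem}\label{thm:apx}
Assume C1--C4. On every feasible CFO instance, the main algorithm outputs a complete plan that meets the deadline $T$, starts with SoC $(1+\epsilon_\beta)B$, keeps the SoC in $[0,(1+\epsilon_\beta)B]$, and has footprint at most $(1+\epsilon_F)\OPT$.
\end{theorem}

\begin{proof}
An optimal plan follows a simple path, so it has at most $n$ steps and $m$ stops. By C4, some listed scale satisfies $\OPT\le\Omega\le2\,\OPT$. By Lemma~\ref{lem:sweep}, that call returns a plan of footprint at most $\OPT+\epsilon_F\Omega/2\le(1+\epsilon_F)\OPT$. The other claims hold for every complete enlarged plan.
\end{proof}

\begin{theorem}\label{thm:time}
Let $\epsilon=\min\{\epsilon_F,\epsilon_\beta\}$. In the unit-cost model of Sec.~\ref{sec:model}, the main algorithm runs in time
\[
 O\big((1+1/\epsilon)^4\,n^3m^2\,(|E|+m\,n_\pi)\log\UB\big),
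\]
which is $O\big((1+1/\epsilon)^4n^5m^2n_\pi\log\UB\big)$.
\end{theorem}

\begin{proof}
Store each plan as its end time, SoC, footprint, last step and a pointer to its predecessor. There are $O(\log\UB)$ calls of $n$ rounds each. A round applies Lemma~\ref{lem:step} at most $(|\mathcal B||\mathcal F|)^2$ times per arc, once for each entry at its tail and each target at its head. Finally, $|\mathcal B|=O(n(1+1/\epsilon))$, $|\mathcal F|=O(m(1+1/\epsilon))$, $|E|\le n^2$ and $m\le n$.
\end{proof}

Theorems~\ref{thm:apx} and~\ref{thm:time} give Theorems~2 and~3 of~\cite{source}, where the time bound is $O((1+1/\epsilon)^5n^5|V_c|^2n_\pi\log\UB)$.

\textbf{Discussion on the conventions.}
Convention C4 only fixes the smallest positive scale. If $0<\OPT<1$, the call with $\Omega=1$ still has additive error at most $\epsilon_F/2$, and refining the unit by a factor $2^p$ costs $p$ more calls. If no unit is known, one may continue with $\Omega=\frac12,\frac14,\dots$ until a call returns a plan of zero footprint or NULL. By Lemma~\ref{lem:sweep}, NULL shows that $\OPT>\Omega$, so in both cases the ratio $1+\epsilon_F$ holds. As for the bisection in~\cite{source}, there is then no bound on the number of calls.

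The other conventions are not artifacts of our proof.

\begin{proposition}\label{prop:need}
Let $\epsilon_F=1$ and $\epsilon_\beta=1/2$. Unless P=NP, no polynomial-time algorithm has the guarantee of Theorem~\ref{thm:apx} after any one of the following changes:
(i)~waiting is capped at $t_w^{ub}=1$, in place of C1;
(ii)~both batteries use the same concave function $\Phi_v$, in place of C2;
(iii)~the output must follow a simple path, in place of C3.
\end{proposition}

The proof is in Appendix~C. Theorems~\ref{thm:apx} and~\ref{thm:time} do not depend on it.

\textbf{Discussion on constraint violation.}
As observed in~\cite{source}, a violation can be avoided by running the scheme with a smaller nominal capacity. Regard the top $B/(1+\epsilon_\beta)$ of the real battery as the original battery, and the whole of it as the enlarged one. Then C2 follows from the convexity of $h_v$. The output is feasible for the real truck. Theorem~\ref{thm:apx} compares it with the best simple-path plan that never draws on the bottom part of the battery, provided that such a plan exists.

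\section{Concluding Remarks}

Under conventions C1--C4, the bi-criteria theorem for CFO follows from one recurrence and one induction. The induction uses nothing about the carbon intensity except that it is non-negative, because the follower can start charging at the same moments as the optimal truck. Piecewise monotonicity is needed only to carry out a step in Lemma~\ref{lem:step}. The argument therefore applies to any non-negative intensity or price for which one can compute the first moment, from a given time on, at which it is at most a given threshold.

\begin{thebibliography}{10}

\bibitem{source}
J.~Su, Q.~Lin, M.~Chen, and H.~Zeng, ``Minimizing carbon footprint for timely e-truck transportation: Hardness and approximation algorithm,'' arXiv:2308.09866, 2023.

\bibitem{follow}
J.~Su, Q.~Lin, and M.~Chen, ``Follow the sun and go with the wind: Carbon footprint optimized timely e-truck transportation,'' in \emph{Proc. ACM e-Energy}, 2023, pp.~159--171.

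\bibitem{journal}
J.~Su, Q.~Lin, and M.~Chen, ``Optimizing carbon footprint in long-haul heavy-duty e-truck transportation,'' \emph{Nature Communications}, 2025.

\bibitem{warburton}
A.~Warburton, ``Approximation of Pareto optima in multiple-objective, shortest-path problems,'' \emph{Operations Research}, vol.~35, no.~1, pp.~70--79, 1987.

\bibitem{hassin}
R.~Hassin, ``Approximation schemes for the restricted shortest path problem,'' \emph{Mathematics of Operations Research}, vol.~17, no.~1, pp.~36--42, 1992.

\bibitem{schwan}
C.~Schwan and M.~Strehler, ``Energy-efficient routing of hybrid vehicles,'' arXiv:1601.02371, 2016.

\bibitem{tz}
G.~Tsaggouris and C.~Zaroliagis, ``Multiobjective optimization: Improved FPTAS for shortest paths and non-linear objectives with applications,'' \emph{Theory of Computing Systems}, vol.~45, no.~1, pp.~162--186, 2009.

\bibitem{orda}
A.~Orda and R.~Rom, ``Shortest-path and minimum-delay algorithms in networks with time-dependent edge-length,'' \emph{Journal of the ACM}, vol.~37, no.~3, pp.~607--625, 1990.

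\bibitem{gj}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. W.~H. Freeman, 1979.

\bibitem{fhw}
S.~Fortune, J.~Hopcroft, and J.~Wyllie, ``The directed subgraph homeomorphism problem,'' \emph{Theoretical Computer Science}, vol.~10, no.~2, pp.~111--121, 1980.

\end{thebibliography}

\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{thm:hard}}

\begin{proof}
We use the standard reduction for constrained shortest paths. \textsc{Subset Sum} is NP-complete~\cite{gj}: given positive integers $a_1,\dots,a_r$ with total $W$ and an integer $1\le A\le W$, decide whether some subset sums to $A$.

Form a chain $s=u_0,\dots,u_r=d$ without stations. Join $u_{i-1}$ to $u_i$ by two fixed-speed routes, subdivided to avoid parallel edges. The fast route takes time $1$ and energy $a_i$. The slow route takes time $1+a_i$ and no energy. If the $a_i$ of the chosen fast routes sum to $X$, the trip takes energy $X$ and time $r+W-X$. With $B=A$ and $T=r+W-A$, it is feasible exactly when $X=A$.
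\end{proof}

\subsection*{B. Proof of Lemma~\ref{lem:sweep}}

\begin{proof}
Let $P^*$ have $\ell\le n$ steps. Suppose that step $k$ emits $z_k$ and ends at node $v_k$ of $H$ at time $\tau_k$ with SoC $\beta_k$, where $(v_0,\tau_0,\beta_0)=(s,0,B)$. Put $b_0=\hat B$, $f_0=0$ and
\[
 b_k=b_{k-1}+\delta\Big\lfloor\frac{\beta_k-\beta_{k-1}}{\delta}\Big\rfloor,
 \qquad
 f_k=f_{k-1}+\gamma\Big\lceil\frac{z_k}{\gamma}\Big\rceil .
\]
If $\Omega=0$, then every $z_k$ is zero and we put $f_k=0$.

The lead $b_k-\beta_k$ starts at $R=n\delta$, never increases, and falls by less than $\delta$ per step. So it stays in $[0,R]$, and $b_k\in\mathcal B$. Only stops emit, so $f_k\le F^*+m\gamma\le\Omega+m\gamma$, and $f_k\in\mathcal F$.

We claim that \emph{$S_k(v_k,b_k,f_k)$ holds a plan that ends by time $\tau_k$.} This is true for $k=0$. For $k\ge1$, let $\rho=b_{k-1}-\beta_{k-1}\in[0,R]$. The plan given by the claim for $k-1$ ends at $v_{k-1}$ by time $\tau_{k-1}$ with some SoC $x\ge\beta_{k-1}+\rho$. Extend it by following step $k$ of $P^*$.

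\begin{itemize}
\item If the step is a drive along $e$ in time $t$, do the same. The new SoC is
\begin{align*}
 \min\{\hat B,\,x-c_e(t)\}
 &\ge\min\{B,\,\beta_{k-1}-c_e(t)\}+\rho\\
 &=\beta_k+\rho .
\end{align*}

\item If the step is a stop, start charging at the same moment as $P^*$. The wait is at least that of $P^*$, so C1 allows it. Charge to $\max\{x,\beta_k+\rho\}\le\hat B$. Either nothing is charged, or the charged range lies within $[\beta_{k-1}+\rho,\ \beta_k+\rho]$. So the stop emits at most $z_k$, and by~\eqref{eq:c2} charging takes no longer than in $P^*$.
\end{itemize}

In both cases the extension ends at $v_k$ by time $\tau_k\le T$, with SoC at least $\beta_k+\rho\ge b_k\ge0$ and footprint at most $f_{k-1}+z_k\le f_k$. It is therefore a candidate for $S_k(v_k,b_k,f_k)$ in line~\ref{line:rec}, and the stored plan ends no later. This proves the claim.

For $k=\ell$, we obtain a complete enlarged plan of footprint at most $f_\ell\le F^*+m\gamma=F^*+\epsilon_F\Omega/2$.
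\end{proof}

\subsection*{C. Proof of Proposition~\ref{prop:need}}

\begin{proof}
In each case we map the yes-instances of an NP-complete problem to feasible CFO instances with $\OPT\ge1$, so that any output with the stated guarantee reveals a solution. Running the algorithm for its time bound and checking the output then decides the problem. We take $\eta=1$, $t_w^{lb}=0$ and $t_c^{ub}=\infty$. There is one station $v$, with $\Phi_v(t)=t$ for both batteries and $\pi_v(\tau)=1+\tau$ unless stated otherwise.

(i) Take the chain of Appendix~A, but let its routes use no energy and take times $1$ and $1+2a_i$. Append edges $(u_r,v)$ and $(v,d)$ to a new destination $d$, each with time $1$ and energy $B=1$. Put $T=r+2W+4$ and
\[
 \pi_v(\tau)=1+4\,|\tau-(r+1+2A)|.
\]
If the $a_i$ of the chosen slow routes sum to $Y$, the truck reaches $v$ at time $r+1+2Y$. So a yes-instance has $\OPT=1$. Every complete enlarged plan buys at least $1/2$ at $v$. If $Y\ne A$, then after a wait of at most $1$ the intensity is at least $5$, and the footprint is at least $5/2>2\,\OPT$. Hence the output has $Y=A$.

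(ii) Take the chain of Appendix~A with $B=A$, and make $v=u_0$ the station. Add a new origin $s$ and an edge $(s,v)$ with time $1$ and energy $B$. Put $T=r+W-A+3/2$. Let $\Phi_v$ rise linearly to $B$ in time $1/2$ and continue with slope $1/(2T)$. A yes-instance is feasible, by a full recharge at $v$. An enlarged plan reaches $v$ with SoC $B/2$ and leaves with at most $B+1/2$, so $X\le A+1/2$. The deadline gives $1+r+W-X\le T$, that is, $X\ge A-1/2$. Hence the output has $X=A$.

(iii) Given a directed graph and distinct nodes $s_1,d_1,s_2,d_2$, it is NP-complete to decide whether there are node-disjoint paths from $s_1$ to $d_1$ and from $s_2$ to $d_2$~\cite{fhw}. Add nodes $s,v,d$ and edges $(s,s_1)$, $(d_1,v)$, $(v,s_2)$, $(d_2,d)$. Every edge takes time $1$. The edges $(s,s_1)$ and $(d_2,d)$ use energy $B=1$, and the others use none. Let $T$ be the number of nodes. A yes-instance is feasible, by a full recharge at $v$. Since $\hat B<2$, every complete enlarged plan visits $v$. If its route is simple, it contains the two disjoint paths.
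\end{proof}

\end{document}
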